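\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}
\newcommand{\sE}{\mathsf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{One Message per Switching: Communication Limits for Power Tracking
Control of Heterogeneous Populations of TCLs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many messages $N$ thermostatically controlled loads (TCLs) must send for their total power to track a reference on a finite horizon. The loads follow a first-order model with independent Brownian noise and no forced switching. They share a set-point of bounded rate, and the aggregator observes them only through their messages. Zhang, Zheng and Zhu proposed that a load should report only when it switches. We prove that this message count cannot be asymptotically reduced if the error is to be $o(N^{-1/2})$: in expectation, any protocol with normalized root mean square error $\varepsilon$ sends at least $1-CN\varepsilon^2$ messages per switching. This holds even with known parameters, arbitrarily long messages and free broadcasts. When the parameter distribution is unknown and the reference is feasible for the aggregate model up to a small tolerance, the optimal worst-case number of messages per switching is $1/(1+\Theta(N\varepsilon^2))$ for all small $\varepsilon\ge CN^{-3/5}$. It is attained by a parameter-independent feedback from a panel of loads that send at most one bit per switching.
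\end{abstract}

\noindent\emph{Key words:} thermostatically controlled loads, power tracking, communication lower bounds, event-triggered reporting, optimal stopping.

\section{Introduction}
Air conditioners and other thermostatically controlled loads (TCLs) can follow a power reference if an aggregator moves their common set-point \cite{Callaway}. Their aggregate behavior is usually described by coupled Fokker--Planck equations \cite{MC}. One broadcast carries the set-point to the whole population, but feedback requires messages from individual loads. The cost of communication therefore lies mainly in the uplink.

Zhang, Zheng and Zhu \cite{ZZZ} addressed this cost with a control law that contains no thermal parameters and uses the temperature densities only at the ends of the deadband. They point out that a load then has to report only at its switchings, which are much rarer than controller updates. We ask whether one can go further. A load could announce its next switching in advance and stay silent when the forecast is good enough. It could also use silence as a signal, or let the messages of other loads decide whether it speaks.

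Several reduced-communication designs have been studied. Without any uplink, independent loads track with an error at the central limit scale $N^{-1/2}$ \cite{TS}. Different levels of metering and different sampling periods are compared by simulation in \cite{MKC,Dong}. Two-way communication with a small part of the population is suggested in \cite{SKB}. Chen, Bu\v{s}i\'c and Meyn \cite{CBM} compute the observation variance for random sampling and build a Kalman filter on it. These works evaluate particular architectures. We know of no lower bound for TCLs that covers arbitrary reporting rules.

The closest lower bounds come from two other areas. For a single process, optimal sampling under a constraint on the number of samples has been studied for Brownian motion and other continuous Markov processes \cite{RMB,GK}. For many parties, Woodruff and Zhang \cite{WZ} show that approximating a sum of $N$ independent bits within its standard deviation requires $\Omega(N)$ bits. We borrow their use of the independence of the parties given the transcript. Their bound concerns static inputs and holds up to a constant factor, so it cannot tell one message per switching from one message per ten switchings.

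Let $\sM$ and $\sS$ be the expected numbers of messages and switchings, and let $\varepsilon$ bound the root mean square error of the normalized power at all times. Our results are the following.
\begin{itemize}
\item Every protocol satisfies $\sM\ge(1-CN\varepsilon^2)\sS$, for every $N$ and every reference (Theorem~\ref{thm:main}). Saving any fixed fraction of the messages in \cite{ZZZ} thus forces an error of order at least $N^{-1/2}$.
\item If the proportions of two types of loads are uncertain by a suitable multiple of $\varepsilon$, then $\sM\ge c\min\{N,\varepsilon^{-2}\}$ for large $N$ (Theorem~\ref{thm:two}).
\item For small $\varepsilon\ge CN^{-3/5}$ and nearly feasible references, a panel of reporting loads matches both bounds (Theorems~\ref{thm:panel} and~\ref{thm:law}). In the worst case over such references and over parameter distributions, the best ratio is
\begin{equation}\label{eq:law}
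\frac{\sM}{\sS}=\frac1{1+\Theta(N\varepsilon^2)}.
\end{equation}
\end{itemize}
Formula \eqref{eq:law} has the form of the classical sampling fraction for a survey of a finite population \cite{Cochran}. Prediction, timing and interaction can improve only the constant in front of $N\varepsilon^2$.

The main contribution is the first bound, with its coefficient $1$ and its linear dependence on $\varepsilon^2$. It rests on an optimal stopping inequality that is uniform over all forecasts. Throughout, the noise is nondegenerate, the set-point has bounded rate, there is no forced switching or lockout, and the aggregator has no separate meter for the total power.

Section~\ref{sec:pre} collects first-passage estimates, and Section~\ref{sec:model} defines the loads and the protocols. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the controller and derives \eqref{eq:law}, and Section~\ref{sec:con} concludes. The closed-loop analysis is in the appendix.

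\section{Notations and preliminaries}\label{sec:pre}
\subsection{Notations}
We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $\Phi$ is the standard normal distribution function. We fix a width $\delta>0$ and a compact box $\mathcal K\subset(0,\infty)^3$ of parameters $(a,b,\sigma)$ with nonempty interior. We also fix a compactly supported probability density $f\in C^2([0,\infty))$ with $f(0)=0<f'(0)$. Put
\[
\phi(z):=1-(1-z/\delta)_+^2,\qquad\text{so that}\qquad (z/\delta)\wedge1\le\phi(z)\le2z/\delta\quad(z\ge0).
\]
The positive constants $c,C$ may change from line to line. They depend only on the fixed data of this section and the next. They never depend on the number of loads, the parameter distribution, the reference or the protocol.

\subsection{First-passage estimates}
Let $B$ be a Brownian motion and consider
\begin{equation}\label{eq:z}
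\dd z=(\beta(t)-az)\dd t+\sigma\dd B,\qquad |\beta|\le\bar\beta,
\end{equation}
with $\beta$ deterministic. Let $T_0$ be the time needed to reach $0$ from $z>0$. After a deterministic change of time, $e^{at}z(t)$ lies on bounded time intervals between two Brownian motions with constant drifts. Their first-passage laws give, for $0<t\le2$,
\begin{equation}\label{eq:fp}
c_0\Big(\frac z{\sqrt t}\wedge1\Big)\le\PP_z(T_0>t)\le C\Big(\frac z{\sqrt t}\wedge1\Big),\qquad
\PP_z(T_0\le t)\le Ce^{-cz^2/t}.
\end{equation}
The next lemma says that a passage time can be forecast sharply only from close to the boundary.

\begin{lemma}\label{lem:haz}
There are $c_1,h\in(0,1)$, depending only on $\mathcal K,\delta,f,\bar\beta$, such that $c_1\PP_z(T_0>1)\le\phi(z)$ and such that
\[
F_z(r):=\PP_z(r-h\le T_0\le r)-c_1\PP_z(T_0>r+1)
\]
satisfies $F_z(r)\le1-\phi(z)$ and $\int F_z(r)f(z)\dd z\le0$ for all $z>0$ and $r\ge0$.
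\end{lemma}

\begin{proof}
The constant $c_1$ exists by \eqref{eq:fp}. Let $r_0\in(0,1)$ be small. For $r\le r_0$,
\[
F_z(r)\le\PP_z(T_0\le r_0)-c_1\PP_z(T_0>2).
\]
If $z\le c_0\delta/2$, then $\PP_z(T_0>r_0)\ge2z/\delta\ge\phi(z)$ for small $r_0$. If $z>c_0\delta/2$, the right-hand side is at most $Ce^{-c/r_0}-c$. Its integral against $f$ is at most $C\sqrt{r_0}-c$. Fixing $r_0$ small enough proves the claims for $r\le r_0$.

For $r>r_0$, take $h\le r_0/4$ and restart the process at time $r-r_0$ from its position $y>0$. To reach $0$ during $[r_0-h,r_0]$, the restarted process must survive until $r_0/2$. Given its position then, its density at time $r_0-h$ is at most $Cr_0^{-1/2}$. Hence
\[
\PP_y(r_0-h\le T_0\le r_0)\le \frac{C(y\wedge1)}{r_0}\int_0^\infty e^{-cx^2/h}\dd x\le\frac{C\sqrt h}{r_0}\,\PP_y(T_0>r_0+1).
\]
For small $h$ this gives $F_z(r)\le0$.
\end{proof}

\section{Mathematical model and problem specification}\label{sec:model}
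\subsection{Dynamics of individual TCLs}
We use the load model of \cite[Eq.~(3)]{ZZZ} without forced switching. On $[0,T]$, the temperature $x_i$ and the mode $s_i\in\{0,1\}$ of load $i$ satisfy
\[
\dd x_i=\big(a_i(x_a(t)-x_i)-b_is_i\big)\dd t+\sigma_i\dd w_i,\qquad i=1,\dots,N.
\]
The ambient temperature $x_a$ is continuous and the $w_i$ are Wiener processes. In terms of resistance, capacitance and a common power, $a_i=1/(R_iC_i)$ and $b_i=P/C_i$. We call $(a_i,b_i,\sigma_i)\in\mathcal K$ the \emph{type} of the load. A load turns ON at $\overline x=x_{sp}+\delta/2$ and OFF at $\underline x=x_{sp}-\delta/2$. The value $x_{sp}(0)$ is fixed, and the control is $u=\dot x_{sp}$ with $|u|\le U$.

Let $z_i$ be the distance to the next switching: $z_i=\overline x-x_i$ in mode $0$ and $z_i=x_i-\underline x$ in mode $1$. In mode $j$ it obeys \eqref{eq:z} with $\beta=\beta_j$, where
\[
\beta_0=u+a_i(\overline x-x_a),\qquad\beta_1=-u+a_i(x_a-\underline x)-b_i .
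\]
These drifts are bounded by a constant $\bar\beta$, and they are deterministic when the type and $u$ are. On reaching $0$, $z_i$ jumps to $\delta$ and the mode changes. Paths are right-continuous, and $J_i(t)$ counts the switchings in $(0,t]$.

\subsection{Communication protocols}
The private data $\omega_i$ of load $i$ consist of its type, $z_i(0)$, $w_i$ and a private random seed.

\begin{definition}
A \emph{protocol} consists of finitely many time slots in $[0,T]$, as dense as desired, and measurable rules of the following kind. At each slot, each load is silent or sends a finite bit string. Its choice depends on its private data up to that time and on all earlier messages of all loads. The \emph{transcript} $\Pi_t$ lists the senders, slots and contents of the messages in $[0,t]$. The control $u(t)\in[-U,U]$ is a function of $(t,\Pi_t)$. All rules may use an independent shared seed, which we regard as part of the transcript.
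\end{definition}

Since the transcript is public, this definition allows an unlimited downlink at no cost.

\subsection{Problem statement and basic assumptions}
We assume the following.
\begin{enumerate}
\item[(A1)] The types have a common law $Q$ on $\mathcal K$, and each $z_i(0)$ has density $f$. All types, initial distances, Wiener processes and seeds are independent.
\item[(A2)] The initial modes are $s_i(0)=\lfloor ip_0\rfloor-\lfloor(i-1)p_0\rfloor$ for a fixed $p_0\in(0,1)$.
\end{enumerate}
Thus a known fraction of the loads, about $p_0$, starts ON. For a deterministic measurable reference $y_d$, define
\[
e(t):=\frac1N\sum_{i=1}^Ns_i(t)-y_d(t),\qquad \sE:=\sup_{t\le T}\|e(t)\|_2,\qquad \sS:=\sum_{i=1}^N\E J_i(T),
\]
and let $\sM$ be the expected number of messages. The problem is to minimize $\sM/\sS$ subject to $\sE\le\varepsilon$.

For every protocol,
\begin{equation}\label{eq:J}
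c\le\E J_i(T)\le C.
\end{equation}
Indeed, $J_i-\phi(z_i)$ is a continuous It\^o process with bounded coefficients. This gives the upper bound from any initial state. For the lower bound, $e^{a_it}z_i(t)\le C\pm\sigma_i\int_0^te^{a_ir}\dd w_i$ before the first switching, with the sign fixed by $s_i(0)$. A Gaussian tail event therefore forces a switching.

The lower bounds hold for all references. An upper bound needs references that can be followed. For deterministic $u$, let $\bar y_Q[u](t)$ be the probability that a load is ON at time $t$ when its type has law $Q$, its initial distance has density $f$, and it starts ON with probability $p_0$. This is the normalized power of the aggregate model. Fix $L>0$.

\begin{definition}
The reference $y_d$ is \emph{$\alpha$-feasible for $Q$} if $y_d(0)=p_0$ and $y_d-\bar y_Q[u^*]$ is $\alpha$-Lipschitz for some $L$-Lipschitz function $u^*$ with $u^*(0)=0$ and $|u^*|\le U/2$.
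\end{definition}

\section{Lower bounds on the number of messages}\label{sec:lower}
We use the rectangle property of protocols, as in \cite{WZ}. Fix the shared seed and one of the countably many possible values $\varpi$ of $\Pi_t$. Let $A_i(\varpi)$ be the set of data $\omega_i$ for which load $i$, fed with $\varpi$ and the set-point that $\varpi$ determines, produces exactly its own entries of $\varpi$. Induction over the slots gives
\begin{equation}\label{eq:rect}
\{\Pi_t=\varpi\}=\bigcap_i\{\omega_i\in A_i(\varpi)\}.
\end{equation}
On this event $s_i(t)$ is a function of $\omega_i$ alone. Hence the modes are independent given $\Pi_t$.

\subsection{One message per switching}
\begin{theorem}\label{thm:main}
Under (A1) and (A2), there is $\Lambda$, depending only on $\mathcal K,\delta,f,\bar\beta$, such that for every $N$, $Q$, reference and protocol,
\begin{equation}\label{eq:main}
\sM\ \ge\ \sS-2\Lambda N^2\Big(\int_0^T\E e(t)^2\dd t+\E e(T)^2\Big).
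\end{equation}
In particular, $\sM\ge(1-CN\sE^2)\sS$. The same holds if the types are arbitrary points of $\mathcal K$ known to the protocol.
\end{theorem}

\begin{remark}
If the set-point and the ambient temperature are confined to a fixed range, then $\Lambda$ does not depend on $T$. It does depend on the lower bound for $\sigma$. This is natural, since a noise-free load could describe its entire future in one message.
\end{remark}

We first study a single load between two of its messages. Fix its type, a time $t_0\in[0,T]$ and its mode at $t_0$. A \emph{plan} is a deterministic admissible set-point path together with a Borel forecast $\hat s:[t_0,T]\to\{0,1\}$. Let $K$ bound the drift of $2(1-\phi(z))$ under \eqref{eq:z}, and put $\Lambda:=2(K+2/h)$ with $h$ from Lemma~\ref{lem:haz}. Let $\pi$ be $\Lambda$ times the sum of Lebesgue measure on $[0,T]$ and the unit mass at $T$. For a stopping time $\tau$ with values in $[t_0,T]\cup\{\infty\}$, possibly randomized, define the reward
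\[
R:=J(\tau\wedge T)-J(t_0)-\phi(z(\tau))\one_{\tau\le T}-\pi\{t\in[t_0,\tau):s(t)\ne\hat s(t)\}.
\]

\begin{lemma}\label{lem:epoch}
For every plan and every $\tau$, $\E R\le1-\phi(z)$ if $z(t_0)=z$. If $z(t_0)$ has density $f$, then $\E R\le0$, even when $\tau$ depends on $z(t_0)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the positive part of the supremum of $\E R$ over all such problems with $z(t_0)=\delta$. It is finite by the upper bound in \eqref{eq:J}. Let $T_1<T_2$ be the first two switching times after $t_0$. We extend $\beta$ by zero beyond $T$ so that they are defined. Put $A:=\{t:\hat s(t)\ne s(t_0)\}$, and let $\pi_A$ be the restriction of $\pi$ to $A$.

\step{Step 1: The gain from a switching.}
On $\{T_1=t\le\tau\wedge T\}$ we have $R=1+R'-\pi_A[t_0,t)$, where $R'$ is the reward of a problem started from $\delta$ at time $t$. Let $g$ be the conditional expectation of $1+R'$ at time $t$. We claim that
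\begin{equation}\label{eq:g}
g\le\gamma+\min\{1,\tfrac12\pi_A[t,t+h]\}.
\end{equation}
The strong Markov property gives $g\le1+\gamma$. This proves \eqref{eq:g} when $T\in A\cap[t,t+h]$, so we exclude that case.

Let $\varsigma:=\tau\wedge T_2\wedge(t+h)\wedge T$. Let $\tilde z$ be the distance process started from $\delta$ at time $t$ and stopped at $0$. On $[t,\varsigma)$ the forecast is wrong exactly outside $A$. Let $R''$ be $1+R'$ without the cost incurred on this interval. Its conditional expectation at $\varsigma$ is bounded as follows.
\begin{itemize}
\item It is always at most $2+\gamma$. Indeed, $R''\le1$ unless $T_2\le\tau\wedge T$, and in that case the problem restarts from $\delta$ at $T_2$.
\item If $\varsigma=\tau<T_2$, it equals $1-\phi(\tilde z(\varsigma))$.
\item If $\varsigma=T<\tau\wedge T_2\wedge(t+h)$, then $T\notin A$, and it equals $1-\Lambda\le0$.
\end{itemize}
We use the first bound when $\varsigma=T_2$ or $\varsigma=t+h$. In all cases the conditional expectation is then at most $\gamma+2(1-\phi(\tilde z(\varsigma)))+2(\varsigma-t)/h$. Since $\phi(\delta)=1$, It\^o's formula gives, conditionally at time $t$,
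\[
g\le\gamma+\E\Big[\frac\Lambda2(\varsigma-t)-\Lambda\,\mathrm{Leb}([t,\varsigma]\setminus A)\Big]\le\gamma+\frac\Lambda2\,\mathrm{Leb}(A\cap[t,t+h]).
\]
This proves \eqref{eq:g}.

\step{Step 2: Comparison of gains and losses.}
Let $\nu$ be the measure on $[t_0,T]$ defined by $\nu[t_0,r]=\min\{1,\frac12\pi_A[t_0,r]\}$. It depends only on the plan and the initial mode, its mass is at most $1$, and $\nu\le\pi_A$. For $x,y\ge0$ we have $y\wedge1-2x\le(x+y)\wedge1-2(x\wedge1)$. We apply this with $x=\frac12\pi_A[t_0,t)$ and $y=\frac12\pi_A[t,t+h]$. By \eqref{eq:g}, on $\{T_1\le\tau\wedge T\}$ the conditional expectation of $R$ at $T_1$ is at most
\[
\gamma+\nu[T_1,T_1+h]-\nu[t_0,T_1).
\]
On the complementary event,
\[
R=-\phi(z(\tau))\one_{\tau\le T}-\pi_A[t_0,\tau)\le-\phi(z(\tau))\one_{\tau\le T}\,\nu[\tau,T]-\nu[t_0,\tau).
\]
By Fubini's theorem,
\[
\E R\le\gamma\PP(T_1\le T)+\int\Big(\PP(r-h\le T_1\le r)-\PP(T_1\wedge\tau>r)-\E\big[\phi(z(\tau))\one_{\tau\le r,\,\tau<T_1}\big]\Big)\nu(\mathrm dr).
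\]
Split the event $\{T_1>r+1\}$ according to whether $\tau>r$, and apply the first claim of Lemma~\ref{lem:haz} at time $\tau$. This shows that the two subtracted terms add up to at least $c_1\PP(T_1>r+1)$. Therefore, for $z(t_0)=z$,
\begin{equation}\label{eq:R}
\E R\le\gamma\,\PP_z(T_1\le T)+\int F_z(r-t_0)\,\nu(\mathrm dr).
\end{equation}

\step{Step 3: Conclusion.}
For $z=\delta$ the integral in \eqref{eq:R} is nonpositive by Lemma~\ref{lem:haz}. Moreover, $\PP_\delta(T_1\le T)\le1-c$ uniformly, by comparison with a Brownian motion with drift. Hence $\gamma\le(1-c)\gamma$, so $\gamma=0$. Both claims now follow from \eqref{eq:R} and Lemma~\ref{lem:haz}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may fix the shared seed. Let $p_i(t):=\PP(s_i(t)=1\mid\Pi_t)$, set to zero on transcripts of probability zero, and let $\hat s_i(t):=\one_{p_i(t)\ge1/2}$. By conditional independence,
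\begin{equation}\label{eq:var}
\sum_i\PP(s_i(t)\ne\hat s_i(t))\le2\sum_i\E[p_i(t)(1-p_i(t))]\le2N^2\E e(t)^2 .
\end{equation}

Fix $i$, its type, and the data of all other loads. Let $\tau_1<\dots<\tau_{M_i}$ be the times at which load $i$ speaks, and put $\tau_0=0$ and $\tau_{M_i+1}=\infty$. For $l\ge1$, consider the transcript that would follow $\tau_l$ if load $i$ stayed silent. It is determined by $\Pi_{\tau_l}$, and it defines a set-point path and a forecast $\hat s_i$. This is a plan, and it is followed until $\tau_{l+1}$. For $l=0$ we use the transcript in which load $i$ never speaks. That plan does not depend on $z_i(0)$.

Let $R_l$ be the reward of the $l$th plan with stopping time $\tau_{l+1}$. Then
\[
\sum_{l=0}^{M_i}R_l=J_i(T)-\sum_{l=1}^{M_i}\phi(z_i(\tau_l))-\pi\{t:s_i(t)\ne\hat s_i(t)\}.
\]
By Lemma~\ref{lem:epoch}, the left-hand side has expectation at most $\E\sum_{l=1}^{M_i}(1-\phi(z_i(\tau_l)))$. The terms in $\phi$ cancel, which leaves
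\[
\E J_i(T)\le\E M_i+\E\,\pi\{t:s_i(t)\ne\hat s_i(t)\}.
\]
Averaging over the fixed data, summing over $i$ and using \eqref{eq:var} gives \eqref{eq:main}. The second claim follows from $\sS\ge cN$. The proof did not use that the types have a common law, so it also covers deterministic types.
\end{proof}

\subsection{The cost of unknown parameters}
Theorem~\ref{thm:main} gives no information when $\sE\gg N^{-1/2}$. In that range, messages are needed to learn $Q$. Fix two types in $\mathcal K$ that differ only in $b$, with values $b^+>b^-$. Let $Q_\epsilon$ give them the masses $(1\pm\epsilon)/2$.

\begin{theorem}\label{thm:two}
Under (A1) and (A2), there is $c_2>0$ such that the following holds for $N\ge1/c_2$, $0<\epsilon\le1/2$ and every reference. If a protocol has $\sM\le c_2\min\{N,\epsilon^{-2}\}$ under $Q_0$, then it has $\sE\ge c_2\epsilon$ under $Q_0$ or under $Q_\epsilon$.
\end{theorem}

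\begin{proof}
We use Le Cam's two-point method \cite{Tsy}.

\step{Step 1: The two types respond differently.}
Fix a deterministic control, and let $p_i^\pm(t)$ be the probability that load $i$ is ON at time $t$ if it has type $\pm$. By \eqref{eq:fp}, two switchings by a small time $t$ have probability $O(e^{-c/t})$. If $s_i(0)=0$, the first switching time does not depend on $b$, so $p_i^+-p_i^-=O(e^{-c/t})$.

If $s_i(0)=1$, the load switches by time $t$ exactly when $z_i(0)\le\max_{[0,t]}Y_\pm$, where
\[
Y_\pm(r):=-\int_0^re^{ar'}\big(\beta_1^\pm\dd r'+\sigma\dd w_i\big),\qquad Y_+(r)-Y_-(r)\ge(b^+-b^-)r .
\]
By Brownian scaling, the event $\max_{[0,t/2]}Y_-<\sqrt t<\max_{[0,t]}Y_-<2\sqrt t$ has probability at least $c$ for small $t$, uniformly in the control. On this event the two maxima differ by at least $ct$. Since $f\ge c\sqrt t$ on $[\sqrt t,3\sqrt t]$, we get $p_i^--p_i^+\ge ct^{3/2}-Ce^{-c/t}$. So there are $t_*\in(0,T]$ and $c_*>0$ such that, for large $N$ and every control,
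\begin{equation}\label{eq:sep}
\frac1N\sum_i\frac{p_i^+(t_*)-p_i^-(t_*)}2\le-2c_* .
\end{equation}

\step{Step 2: Silence reveals little.}
Work under $Q_0$ and put $\Pi:=\Pi_{t_*}$. Let $d_i$ be the value of $1-\PP(\omega_i\in A_i(\varpi))$ at $\varpi=\Pi$. By \eqref{eq:rect}, the law of $\omega_i$ given $\Pi$ is within $d_i$ of its prior law in total variation.

Fix the shared seed and the data of the other loads, and let $\rho$ be the probability that load $i$ speaks by $t_*$. If it does not speak, the transcript takes one particular value, for which $d_i=\rho$. The conditional mean of $d_i$ is therefore at most $2\rho$. Hence $\E\sum_id_i\le2\sM$.

\step{Step 3: Testing.}
Let $\chi_i=\pm1$ indicate the type, and let $\xi_i:=\E[\chi_i\mid\Pi]$. Then $\E\xi_i=0$ and $\xi_i^2\le2d_i$. By \eqref{eq:rect}, the likelihood ratio of $\Pi$ under $Q_\epsilon$ relative to $Q_0$ is $\prod_i(1+\epsilon\xi_i)$. The relative entropy is thus
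\[
-\sum_i\E\log(1+\epsilon\xi_i)\le\epsilon^2\sum_i\E\xi_i^2\le4\epsilon^2\sM\le4c_2 .
\]
For small $c_2$, Pinsker's inequality bounds the total variation distance between the two laws of $\Pi$ by $1/4$.

Passing from $Q_0$ to $Q_\epsilon$ changes $\E[e(t_*)\mid\Pi]$ by
\[
\frac\epsilon N\sum_i\frac{\mathrm{Cov}(s_i(t_*),\chi_i\mid\Pi)}{1+\epsilon\xi_i}.
\]
The $i$th summand is within $Cd_i$ of $(p_i^+(t_*)-p_i^-(t_*))/2$, computed for the control that $\Pi$ determines. The event $\sum_id_i\le8\sM$ has probability at least $3/4$. On it, \eqref{eq:sep} and $\sM\le c_2N$ make the change at most $-c_*\epsilon$ if $c_2$ is small. The minimum of the two laws of $\Pi$ gives this event mass at least $1/2$. The two values of $\E e(t_*)^2$ therefore add up to at least $c_*^2\epsilon^2/4$, which proves the theorem.
\end{proof}

\section{Control design and the optimal reporting fraction}\label{sec:upper}
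\subsection{Control design}
Choose a panel size $n\le N$ and place the slots at the multiples of $1/n$. A load $i\le n$ sends one bit whenever its mode differs from its mode at the previous slot. The other loads never speak. At each slot the aggregator then knows $y_n:=n^{-1}\sum_{i\le n}s_i$. With $e_n:=y_n-y_d$ and $\underline t:=\lfloor nt\rfloor/n$, it applies
\begin{equation}\label{eq:u}
u(t):=\mathrm{sat}_U\big(k\,e_n(\underline t)\big),\qquad k:=n^{3/5},
\end{equation}
where $\mathrm{sat}_U$ is the projection onto $[-U,U]$.

\begin{theorem}\label{thm:panel}
Under (A1) and (A2), there is $n_0$ such that, if $n_0\le n\le N$ and $y_d$ is $n^{-4/9}$-feasible for $Q$, the panel protocol satisfies
\[
\sE^2\le C\Big(\frac1n-\frac1N\Big)+Cn^{-6/5},\qquad \sM\le\frac{\sS}{1+c(N-n)/n}.
\]
\end{theorem}

The proof is given in the appendix.

\begin{remark}
The law \eqref{eq:u} uses neither $Q$ nor $u^*$. Integral control of the set-point is a known design \cite{GMK}; what we need here is its error for a finite panel. Taking $n=N$ shows that reporting at switchings suffices for an error $o(N^{-1/2})$, so the coefficient of $\sS$ in \eqref{eq:main} is optimal. We have not optimized the exponents $3/5$ and $4/9$.
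\end{remark}

\subsection{The optimal reporting fraction}
Call a protocol \emph{$\varepsilon$-accurate for $y_d$} if $\sE\le\varepsilon$ under every $Q$ for which $y_d$ is $\varepsilon^{9/10}$-feasible.

\begin{theorem}\label{thm:law}
Under (A1) and (A2), there are $c,C,\varepsilon_0>0$ such that the following holds for $CN^{-3/5}\le\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(i)] For every $y_d$, some panel protocol is $\varepsilon$-accurate and has $\sM\le\sS/(1+cN\varepsilon^2)$ under every $Q$ for which $y_d$ is $\varepsilon^{9/10}$-feasible.
\item[(ii)] For $y_d=\bar y_{Q_0}[0]$, every $\varepsilon$-accurate protocol has $\sM\ge\sS/(1+CN\varepsilon^2)$ under $Q_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A small $\varepsilon_0$ forces $N$ to be large.

(i) Let $x:=c_3N\varepsilon^2$ with $c_3$ small, and $n:=\lceil N/(1+x)\rceil$. For small $\varepsilon_0$ we have $n\ge n_0$, and $\varepsilon^{9/10}\le n^{-4/9}$ because $n\le1+1/(c_3\varepsilon^2)$. Since $1/n-1/N\le c_3\varepsilon^2$, Theorem~\ref{thm:panel} gives $\sE^2\le C(c_3\varepsilon^2+N^{-6/5})$. This is at most $\varepsilon^2$ if $c_3$ is small and $\varepsilon N^{3/5}$ is large. Finally, $Nx/(1+x)\ge2$ and $n\le2N/(1+x)$, so $(N-n)/n\ge x/4$.

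(ii) Theorem~\ref{thm:main} gives $\sM/\sS\ge1-x$ with $x:=CN\varepsilon^2$. If $x\le1/2$, this is at least $1/(1+2x)$. Otherwise put $\epsilon:=2\varepsilon/c_2$. Switching intensities are bounded (Lemma~\ref{lem:flux}), so $\bar y_{Q_\epsilon}[0]-y_d$ is $C\epsilon$-Lipschitz. For small $\varepsilon_0$, the protocol must then have $\sE\le\varepsilon<c_2\epsilon$ under both $Q_0$ and $Q_\epsilon$. Theorem~\ref{thm:two} yields $\sM\ge c_2\min\{N,\epsilon^{-2}\}\ge c\varepsilon^{-2}$, and $\sS\le CN$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}
For noisy TCLs under a common set-point of bounded rate, observed only through messages, one message per switching is the asymptotically exact cost of tracking feasible references below the central limit scale. The reporting rate proposed in \cite{ZZZ} is optimal in this sense. At coarser accuracy it can be reduced, and under the assumptions of Theorem~\ref{thm:law} the best worst-case reduction is \eqref{eq:law}. We have not determined the best constant in front of $N\varepsilon^2$. Forced switching and noisy feeder-level measurements lie outside our model and may change the threshold.

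\appendix
\section{Appendix: Proof of Theorem~\ref{thm:panel}}
A panel load sends at most one message per switching. By \eqref{eq:J}, $\sM\le Cn$ and $\sS-\sM\ge c(N-n)$, which gives the bound on $\sM$.

To bound $\sE$, we linearize the panel around the set-point $x_{sp}^*$ generated by $u^*$. Unless stated otherwise, sums run over $i\le n$, $n$ is large, and $p\ge2$ is arbitrary. Constants may depend on $p$. Symbols introduced below are local to the appendix. Put
\[
\ell:=n^{-5/12},\qquad\eta:=n^{-3/4},\qquad\tau:=k^{-2/3}=n^{-2/5},\qquad\bar y^*:=\bar y_Q[u^*].
\]

Call an offset $\theta=x_{sp}-x_{sp}^*$ \emph{small} if it is adapted to the data of the panel, $\theta(0)=0$, $|\theta|\le\ell$ and $|\dot\theta|\le2U$. Let $\theta_j:=(-1)^j\theta$ and $\zeta_i:=z_i-\theta_{s_i}$. In mode $j$, the process $\zeta_i$ obeys \eqref{eq:z} with the nominal drift $\beta_j^*$. A switching into mode $j$ places it at $\delta-\theta_j$, and the mode ends at $-\theta_j$.

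For a given type and mode, $r\le t$ and $\rho>0$, put
\[
m:=\int_r^te^{-a(t-r')}\beta_j^*(r')\dd r',\qquad\mu:=\zeta e^{-a(t-r)}+m,\qquad v^2:=\sigma^2\Big(\rho^2+\int_0^{t-r}e^{-2ar'}\dd r'\Big).
\]
A solution of the heat equation in the variables $(\mu,v^2)$, evaluated along $\zeta(r)$, is a local martingale in $r$ between switchings.

\subsection{A priori estimates}
\begin{lemma}\label{lem:apriori}
For small $\theta$, $\rho\ge\ell$ and $0\le t'\le t\le T$,
\[
\Big\|\frac1n\sum_i\one_{\zeta_i(t)\le\rho}\Big\|_p\le C\rho^2,\qquad
\Big\|\frac1n\sum_i\big(J_i(t)-J_i(t')\big)\Big\|_p\le C(t-t'+\ell^2).
\]
\end{lemma}

\begin{proof}
We may assume $\rho\le1$. Choose $C_0$ with $|m|\le C_0v^2$, and consider the solution
\[
H:=(\mu+2\rho+C_0v^2)\,v^{-3}\exp\big(-(\mu+2\rho)^2/(2v^2)\big)
\]
of the heat equation. It is nonnegative for $\zeta\ge-\ell$. At $r=t$ it is at least $c\rho^{-2}$ on $[-\ell,\rho]$. For $\zeta\ge0$ it is at most $Cv^{-2}e^{-c\zeta^2/v^2}$. Hence $H\le C_1$ for $\zeta\ge\delta/2$, and $\int Hf\dd\zeta\le C$ because $f(\zeta)\le C\zeta$.

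Take a smooth $\chi:\mathbb R\to[1,2]$ equal to $2$ below $\delta/4$ and to $1$ above $\delta/2$. For large $C_2$, the process $V_i(r):=H+C_1e^{C_2(t-r)}\chi(\zeta_i(r))$ has nonpositive drift and nonpositive jumps. Different loads have orthogonal martingale parts. A product of $l$ distinct $V_i$ is therefore a nonnegative supermartingale with initial mean at most $C^l$. So any $l$ given loads all satisfy $\zeta_i(t)\le\rho$ with probability at most $(C\rho^2)^l$. Expanding integer moments and using $n\rho^2\ge1$ gives the first bound. Summing it over the levels $\rho,2\rho,\dots$ yields
\begin{equation}\label{eq:layer}
\Big\|\frac1n\sum_ie^{-c\zeta_i(t)^2/\rho^2}\Big\|_p\le C\rho^2\qquad(\rho\ge\ell).
\end{equation}

For the second bound, apply It\^o's formula to $n^{-1}\sum_i\Phi(-\zeta_i/\ell)$ on $[t',t]$. Each switching lowers this quantity by at least $c/n$. By \eqref{eq:layer}, its endpoint values are $O(\ell^2)$ in $L^p$ and its drift contributes $O(t-t')$. By the Burkholder--Davis--Gundy (BDG) inequality, the martingale part is $O(\sqrt{(t-t')/n})$, which is $O(t-t'+\ell^2)$.
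\end{proof}

Let $J_i^j$ count the exits of load $i$ from mode $j$. Let $\bar J_i^j$ be the mean of this count given the type, when $\theta=0$.

\begin{lemma}\label{lem:flux}
The functions $\bar J_i^j$ have derivatives $\lambda_i^j$ that are uniformly bounded in $C^{1/3}[0,T]$, and $\lambda_i^0+\lambda_i^1\ge c$.
\end{lemma}

\begin{proof}
The exit time from mode $j$ has density $\frac12\sigma^2\partial_\zeta g(0,t)$, where
\[
\partial_tg=\tfrac12\sigma^2\partial_\zeta^2g-\partial_\zeta\big((\beta_j^*-a\zeta)g\big),\qquad g(0,t)=0 .
\]
The datum is either $f$ at time $0$ or a unit mass at $\delta$ at some time $r$. In the second case we extend $g$ by zero before $r$. In both cases $g$ is uniformly bounded on $[0,\delta/2]\times[0,T]$, by comparison with the Gaussian transition density, and it has compatible $C^2$ initial data there. The local $W^{2,1}_{10}$ estimate up to the boundary and the parabolic Sobolev embedding \cite[Ch.~IV, \S\S9--10; Ch.~II, Lemma~3.3]{LSU} bound $\partial_\zeta g(0,\cdot)$ in $C^{1/3}$.

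Now $\lambda_i^j$ is the first density, present when $s_i(0)=j$, plus the integral of the second against $\mathrm d\bar J_i^{1-j}(r)$. The H\"older bound follows from \eqref{eq:J}. For the lower bound, choose $\zeta_1$ with $f\ge c\zeta$ on $[0,\zeta_1]$. There $ce^{-Ct}\zeta(\zeta_1-\zeta)^2e^{C'\zeta}$ is a subsolution if first $C'$ and then $C$ are large, and it starts below $f$ if $c$ is small. Hence the first density is at least $c$.
\end{proof}

\subsection{Linearization}
For a family $F=(F_i)$ of random variables, let $\nn F$ be the supremum of $\|n^{-1}\sum_ic_iF_i\|_p$ over weights $c_i\in[-1,1]$ that are functions of the types. Multiplying each $F_i$ by a function of its type, or all $F_i$ by one random variable, multiplies $\nn F$ by at most the uniform bound of the factor.

Processes are extended by zero to negative times. We write $F\in\cH(\alpha)$ if, for every $p$,
\[
\nn{F(t)-F(t')}\le C\big(\alpha|t-t'|^{1/2}+\eta\big)\qquad(t,t'\le T).
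\]
For a single process, $\nn\cdot$ is replaced by $\|\cdot\|_p$. Let $Ig(t):=\int_0^tg(r)(\pi(t-r))^{-1/2}\dd r$ be the half-integral, so that $I^2g(t)=\int_0^tg$.

\begin{lemma}\label{lem:lin}
There are a deterministic function $\kappa$ and a deterministic integral operator $\mathcal R$, with kernel $\mathcal R(r,t)$ vanishing for $r>t$, such that
\[
c\le\kappa\le C,\quad|\dot\kappa|\le C\tau^{-2/3},\quad|\mathcal R(r,t)|\le C,\quad\int_0^T|\mathcal R(r,t)-\mathcal R(r,t')|\dd r\le C|t-t'|^{3/4},
\]
and, uniformly over small $\theta$,
\begin{equation}\label{eq:lin}
y_n-\bar y^*=-I(\kappa\theta)+\mathcal R\theta+D,\qquad D\in\cH(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
We use a stochastic version of the classical integral equations for first-passage laws \cite{Peskir}, and we omit the index $i$. Take $\rho=\ell$, and put $G(r,\zeta;t):=\Phi(-\mu/v)$ for mode $j$ and $\varrho:=t-r+\ell^2$. We have $v^2\asymp\varrho$ and $|m|\le C(t-r)$, and $\partial_rm$, $\partial_tm$, $\partial_r\partial_tm$ are bounded. Differentiation gives
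\begin{equation}\label{eq:G}
|\partial_\zeta^{l_1}\partial_r^{l_2}\partial_t^{l_3}G|\le C\varrho^{-l_1/2-l_2-l_3}e^{-c\zeta^2/\varrho}
\end{equation}
for $l_1\le2$ and $l_2,l_3\le1$, not all zero.

Call $\mathcal A(r,t)$ an \emph{Abel kernel} if $|\mathcal A|\le C\varrho^{-1/2}$ and $|\partial_t\mathcal A|\le C\varrho^{-3/2}$. Extended by zero for $r>t$, it satisfies
\begin{equation}\label{eq:abel}
\int_0^T|\mathcal A(r,t)-\mathcal A(r,t')|\dd r\le C|t-t'|^{1/2}.
\end{equation}
Both $\partial_rG(r,\delta;t)$ and $\partial_rG(r,0;t)$ are Abel kernels. For the first this follows from \eqref{eq:G}. For the second it follows from $G(r,0;t)=\Phi(-m/v)$.

\step{Step 1: A Volterra equation.}
It\^o's formula gives
\begin{align*}
\one_{s(t)=j}G(t,\zeta(t);t)={}&\one_{s(0)=j}G(0,\zeta(0);t)+\int_0^t\one_{s(r)=j}\,\sigma\,\partial_\zeta G(r,\zeta(r);t)\dd B\\
&+\int_0^tG(r,\delta-\theta_j;t)\dd J^{1-j}-\int_0^tG(r,-\theta_j;t)\dd J^j .
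\end{align*}
Subtract the mean, given the type, of the same identity for $\theta=0$. Put $Z^j:=J^j-\bar J^j$ and integrate by parts, using $G(t,0;t)=1/2$. The result is
\begin{equation}\label{eq:volt}
Z=\mathcal VZ+Y+F,
\end{equation}
where
\begin{align*}
(\mathcal VZ)^j(t)&:=2\int_0^t\big[\partial_rG(r,0;t)Z^j(r)-\partial_rG(r,\delta;t)Z^{1-j}(r)\big]\dd r,\\
Y^j(t)&:=2\int_0^t[G(r,\delta-\theta_j;t)-G(r,\delta;t)]\dd J^{1-j}-2\int_0^t[G(r,-\theta_j;t)-G(r,0;t)]\dd J^j .
\end{align*}
The family $F$ collects three kinds of terms, each of which lies in $\cH(n^{-1/2})$.
\begin{itemize}
\item The terminal terms and the boundary term $2\Phi(-\delta/(\sigma\ell))Z^{1-j}(t)$ are $O(\ell^2)$ by Lemma~\ref{lem:apriori} and \eqref{eq:layer}, and $\ell^2\le\eta$.
\item The centered initial term is $O(\ell^2)$ at $t=0$. By the Marcinkiewicz--Zygmund inequality, \eqref{eq:G} and \eqref{eq:layer}, its $t$-derivative is $O(n^{-1/2}t^{-1/2})$.
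\item For the stochastic integral, \eqref{eq:G} and \eqref{eq:layer} bound the root mean squares over $i$ of $\partial_\zeta G$ and $\partial_t\partial_\zeta G$ in $L^p$ by $C$ and $C/\varrho$. By BDG, an increment over a time $h$ is at most $Cn^{-1/2}(h+\int_0^\infty(1\wedge\frac hx)^2\dd x)^{1/2}\le C\sqrt{h/n}$.
\end{itemize}

\step{Step 2: A rough bound.}
Taylor's formula gives
\[
Y(t)=\int_0^tK(r,t)\theta(r)\dd J(r)+O\Big(\ell^2\int_0^t\varrho^{-1}\dd(J^0+J^1)\Big).
\]
Here $J=(J^0,J^1)$, and the matrix $K$ has the entries
\[
K^{jj}=2(-1)^j\partial_\zeta G(r,0;t),\qquad K^{j,1-j}=-2(-1)^j\partial_\zeta G(r,\delta;t).
\]
It is an Abel kernel, and $|\partial_rK|\le C\varrho^{-3/2}$.

Cut time into intervals of length $\ell^2$ and apply Lemma~\ref{lem:apriori} on each. The Taylor remainder is then $O(\ell^2\log n)=O(\eta)$. In the same way, an increment of the main term over a time $h$ is $O(\ell(\sqrt h+\ell))$. Hence $Y\in\cH(\ell)$. By the weakly singular Gronwall inequality and \eqref{eq:abel}, the operator $(1-\mathcal V)^{-1}$ preserves $\cH(\alpha)$ for $\alpha\ge\eta$. So \eqref{eq:volt} gives $Z\in\cH(\ell)$.

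\step{Step 3: Replacing $\mathrm dJ$ by $\lambda\dd r$.}
Let $\tilde Z(r)$ be the average of $Z$ over $[r-n^{-2/3},r]$. Since $\ell n^{-1/3}=\eta$, Step~2 gives $\nn{Z-\tilde Z}\le C\eta$ and $\nn{\theta\tilde Z'}\le C\ell\eta n^{2/3}=Cn^{-1/2}$. By \eqref{eq:abel}, $\int_0^tK\theta\dd\tilde Z\in\cH(n^{-1/2})$. Integration by parts bounds $\int_0^tK\theta\dd(Z-\tilde Z)$ by
\[
C\eta\Big(\ell\cdot\ell^{-1}+\int_0^t\big(\ell\varrho^{-3/2}+\varrho^{-1/2}\big)\dd r\Big)\le C\eta .
\]
Therefore $Z-Z^\theta\in\cH(n^{-1/2})$, where $Z^\theta$ solves $Z^\theta=\mathcal VZ^\theta+\int_0^tK\lambda\theta\dd r$.

\step{Step 4: The leading term.}
We have $2\partial_\zeta G(r,0;t)=-(2/(\pi\sigma^2\varrho))^{1/2}\,g$, where
\[
g=e^{-a(t-r)-m^2/(2v^2)}\,\sigma\sqrt\varrho/v .
\]
This factor equals $1$ at $t=r$ and has a bounded $t$-derivative. Hence
\[
K=-\mathrm{diag}(1,-1)\big(2/(\pi\sigma^2\varrho)\big)^{1/2}+K_1,\qquad|K_1|\le C,\quad|\partial_tK_1|\le C\varrho^{-1/2},
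\]
and $K_1$ maps bounded functions to Lipschitz functions.

The map $\theta\mapsto\mathcal VZ^\theta$ has a bounded kernel, as a composition of two kernels of size $(t-r)^{-1/2}$. For deterministic $|\theta|\le1$, \eqref{eq:abel} shows that $Z^\theta$ is $1/2$-H\"older and vanishes at $0$. To estimate an increment of $\mathcal VZ^\theta$ from $t'$ to $t'+h$, write $Z^\theta(r)=(Z^\theta(r)-Z^\theta(t'))+Z^\theta(t')$. The first part contributes at most $Ch+C\int_0^T(1\wedge\frac hx)\dd x\le Ch^{3/4}$. The second contributes at most $Ch$, because $|Z^\theta(t')|\le C\sqrt{t'}$ and $\int_0^t\partial_rG\dd r$ has $t$-derivative $O(t^{-1/2})$ at $\zeta=0$ and $\zeta=\delta$.

For small $\theta$, replacing $\varrho$ by $t-r$ in the leading kernel costs $O(\ell^2)$. Thus
\[
(Z_i^\theta)^0-(Z_i^\theta)^1=-I(\kappa_i\theta)+\mathcal R_i\theta+O(\ell^2),\qquad\kappa_i:=\sqrt2(\lambda_i^0+\lambda_i^1)/\sigma_i,
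\]
where $\mathcal R_i$ satisfies the bounds stated for $\mathcal R$.

\step{Step 5: Averaging.}
We have $s_i=\bar s_i+Z_i^0-Z_i^1$ with $\bar s_i:=s_i(0)+\bar J_i^0-\bar J_i^1$. By (A1), (A2) and Lemma~\ref{lem:flux}, $n^{-1}\sum_i\bar s_i-\bar y^*$ is $O(1/n)$ at time $0$, and its derivative is $O(n^{-1/2})$ in $L^p$. The averages of $\kappa_i(r)$ and $\mathcal R_i(r,t)$ are within $O(n^{-1/2})$ of their means in $L^p$. Replacing them by their means costs $O(\ell n^{-1/2})=O(\eta)$, and this defines $\mathcal R$. Finally, let $\kappa$ be the mean of $n^{-1}\sum_i\kappa_i$, mollified at scale $\tau$. By Lemma~\ref{lem:flux} it has the stated bounds, and the mollification adds a term in $\cH(\tau^{1/3}\ell)\subset\cH(n^{-1/2})$.
\end{proof}

\subsection{The closed loop}
\step{Step 1: Localization.}
Let $\varsigma$ be the first slot at which $|\theta|\ge\ell/2$ or $|ke_n-u^*|\ge U/2$, with $\varsigma=\infty$ if there is none. Freeze $\theta$ after $\varsigma$. The frozen offset is small, and the saturation in \eqref{eq:u} is inactive before $\varsigma$.

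For the frozen system put $\tilde e(t):=e_n(\underline t)-u^*(t)/k$. By \eqref{eq:lin}, $\tilde e=-I(\kappa\theta)+\mathcal R\theta+\tilde D$, where
\[
\tilde D(t)=D(t)+(\bar y^*-y_d)(t)-u^*(t)/k+e_n(\underline t)-e_n(t).
\]
Feasibility and Lemmas~\ref{lem:apriori} and~\ref{lem:flux} give $\tilde D\in\cH(\alpha)$ with $\alpha:=n^{-4/9}$. Let $(e^\circ,\theta^\circ)$ solve the linear Volterra system
\[
e^\circ=-I(\kappa\theta^\circ)+F,\qquad F:=\mathcal R\theta^\circ+\tilde D,\qquad\theta^\circ(t)=k\int_0^te^\circ\dd r
\]
on $[0,T]$. By uniqueness it agrees with $(\tilde e,\theta)$ on $[0,\varsigma\wedge T]$. Let $\mathcal E(t)$ and $\Theta(t)$ be the suprema of $\|e^\circ\|_p$ and $\|\theta^\circ\|_p$ over $[0,t]$. They are finite by Gronwall's inequality. Since $\eta\le\alpha\sqrt\tau$,
\begin{equation}\label{eq:F}
\|F(t)-F(t-r)\|_p\le C\big(\alpha\sqrt{r\wedge T+\tau}+r^{3/4}\Theta(t)\big)\qquad(r\ge0).
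\end{equation}

\step{Step 2: The error.}
Fix $t$ and put $q:=\kappa\theta^\circ$. On $[0,t]$ we have $\dot q=k\kappa(t)e^\circ+g$, where
\[
\|g(t-r)\|_p\le C\tau^{-2/3}\big(kr\mathcal E(t)+\Theta(t)\big).
\]
Thus $e^\circ+k\kappa(t)I^3e^\circ=F-I^3g$.

The Mittag-Leffler kernel $r^{1/2}E_{3/2,3/2}(-r^{3/2})$ has Laplace transform $x\mapsto1/(1+x^{3/2})$ and is $O(r^{-5/2})$ at infinity \cite[\S1.2]{Pod}. By scaling, the function $\Psi$ with transform $k\kappa(t)/(k\kappa(t)+x^{3/2})$ has integral $1$ and satisfies $|\Psi(r)|\le C\tau^{-1}(1+r/\tau)^{-5/2}$. Solving for $e^\circ$ gives
\[
e^\circ(t)=\int_0^\infty\Psi(r)[F(t)-F(t-r)]\dd r-\frac1{k\kappa(t)}\int_0^t\Psi(r)g(t-r)\dd r .
\]
With \eqref{eq:F} this yields $\mathcal E\le C(\alpha\sqrt\tau+\tau^{3/4}\Theta+\tau^{1/3}\mathcal E)$. Hence, for large $n$,
\begin{equation}\label{eq:E}
\mathcal E\le C\big(\alpha\sqrt\tau+\tau^{3/4}\Theta\big).
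\end{equation}

\step{Step 3: The offset.}
From $Iq=F-e^\circ$ we obtain
\[
\frac1\tau\int_{t-\tau}^tq\dd r=\int_0^\infty\psi(r)(F-e^\circ)(t-r)\dd r,\qquad
\psi(r):=\frac{r^{-1/2}-\one_{r>\tau}(r-\tau)^{-1/2}}{\tau\sqrt\pi}.
\]
Here $\int\psi=0$, $\int|\psi|\le C\tau^{-1/2}$, and $|\psi(r)|\le Cr^{-3/2}$ for $r\ge2\tau$. The left-hand side differs from $q(t)$ by at most $C(\tau^{-1/2}\mathcal E+\tau^{1/3}\Theta)$ in $L^p$.

On the right we may subtract $F(t)$ from $F(t-r)$. Fix a small $h_0>0$. For $r\le h_0$ we use \eqref{eq:F}. For $r>h_0$ we bound the part $\mathcal R\theta^\circ$ by $C\int_0^t\Theta$ instead. Together with \eqref{eq:E}, this gives
\[
\Theta(t)\le C\alpha\log n+C\big(\tau^{1/4}+h_0^{1/4}\big)\Theta(t)+Ch_0^{-1/2}\int_0^t\Theta\dd r .
\]
For small $h_0$ and large $n$, Gronwall's inequality yields $\Theta\le C\alpha\log n$. Then \eqref{eq:E} yields $\mathcal E\le C\alpha\sqrt\tau$.

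\step{Step 4: Removing the localization.}
These bounds give $\Theta/\ell\le Cn^{-1/36}\log n$ and $k\mathcal E\le Cn^{-2/45}$. If $\varsigma\le T$, then $|\theta^\circ|\ge\ell/2$ or $k|e^\circ|\ge U/2$ at one of at most $nT+1$ slots. Markov's inequality with large $p$ gives $\PP(\varsigma\le T)\le Cn^{-2}$. Outside this event the true and frozen systems coincide, and $|e_n(\underline t)|\le U/k$. With Lemma~\ref{lem:apriori} we conclude that $\|e_n(t)\|_2\le Cn^{-3/5}$.

\step{Step 5: The silent loads.}
For a deterministic small $\theta$, taking expectations in \eqref{eq:lin} and using (A2) gives
\[
\big|\bar y_Q[u^*+\dot\theta]-\bar y^*+I(\kappa\theta)-\mathcal R\theta\big|\le Cn^{-1/2}.
\]
Apply this to each path of the frozen offset and compare with \eqref{eq:lin}. With Step~4, this gives $\|\bar y_Q[u](t)-y_n(t)\|_2\le Cn^{-1/2}$, where $\bar y_Q$ is evaluated at the realized control. Now write
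\[
e=e_n+\frac{N-n}N\big(\bar y_Q[u]-y_n\big)+\frac1N\sum_{i>n}\big(s_i-\bar y_Q[u]\big).
\]
Given the data of the panel, the terms of the last sum are independent, and by (A2) the sum has mean at most $1$ in absolute value. Its $L^2$ norm is therefore at most $2\sqrt{N-n}$. It follows that
\[
\sE^2\le C\Big(n^{-6/5}+\frac{(N-n)^2}{N^2n}+\frac{N-n}{N^2}\Big)\le Cn^{-6/5}+C\Big(\frac1n-\frac1N\Big).
\]
This proves Theorem~\ref{thm:panel}.\qed

\begin{thebibliography}{99}
\bibitem{Callaway} D.~S. Callaway. Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy. \emph{Energy Convers. Manag.}, 50:1389--1400, 2009.
\bibitem{CBM} Y.~Chen, A.~Bu\v{s}i\'c, and S.~Meyn. State estimation for the individual and the population in mean field control with application to demand dispatch. arXiv:1504.00088.
\bibitem{Cochran} W.~G. Cochran. \emph{Sampling Techniques}, 3rd ed. Wiley, 1977.
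\bibitem{Dong} R.~Dong et al. Quantifying the utility-privacy tradeoff in the smart grid. arXiv:1406.2568.
\bibitem{GMK} A.~Ghaffari, S.~Moura, and M.~Krsti\'c. Analytic modeling and integral control of heterogeneous thermostatically controlled load populations. In \emph{ASME Dynamic Systems and Control Conference}, 2014.
\bibitem{GK} N.~Guo and V.~Kostina. Optimal causal rate-constrained sampling for a class of continuous Markov processes. arXiv:2002.01581.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
\bibitem{MC} R.~Malham\'e and C.-Y. Chong. Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system. \emph{IEEE Trans. Autom. Control}, 30:854--860, 1985.
\bibitem{MKC} J.~L. Mathieu, S.~Koch, and D.~S. Callaway. State estimation and control of electric loads to manage real-time energy imbalance. \emph{IEEE Trans. Power Syst.}, 28:430--440, 2013.
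\bibitem{Peskir} G.~Peskir. On integral equations arising in the first-passage problem for Brownian motion. \emph{J. Integral Equations Appl.}, 14:397--423, 2002.
\bibitem{Pod} I.~Podlubny. \emph{Fractional Differential Equations}. Academic Press, 1999.
\bibitem{RMB} M.~Rabi, G.~V. Moustakides, and J.~S. Baras. Adaptive sampling for linear state estimation. \emph{SIAM J. Control Optim.}, 50:672--702, 2012.
\bibitem{SKB} N.~A. Sinitsyn, S.~Kundu, and S.~Backhaus. Safe protocols for generating power pulses with heterogeneous populations of thermostatically controlled loads. arXiv:1211.0248.
\bibitem{TS} S.~H. Tindemans and G.~Strbac. Low-complexity decentralized algorithm for aggregate load control of thermostatic loads. arXiv:2010.12443.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WZ} D.~P. Woodruff and Q.~Zhang. Tight bounds for distributed functional monitoring. arXiv:1112.5153.
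\bibitem{ZZZ} Z.~Zhang, J.~Zheng, and G.~Zhu. Power tracking control of heterogeneous populations of TCLs with partially measured states. arXiv:2310.07906.
\end{thebibliography}
\end{document}
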